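# THE EFFECTIVE NUMBER OF GROUPS IN GROUP-ROBUST CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group-robust continual learning (GRCL) protects rare and difficult task groups by minimizing a KL-regularized worst-group risk from a replay buffer. Its existing guarantee deteriorates with the number of groups $K$, and it is unclear whether a better use of memory can avoid this. We determine, up to universal constants, the minimax excess risk of all learners that retain as many bits as $M$ examples. We assume losses in $[0,1]$, known group identities, tasks with at least $M$ examples, and prior weights $u_k\le 1/2$. We also assume that an example and a model each take sufficiently many bits, logarithmic in the problem size. For $e^h$ models and regularization strength $\lambda$, the minimax risk is of the order of the root $\epsilon$ of
$$M\epsilon^2=h\sum_k\lambda\ln\!\big(1+u_k(e^{(1-\epsilon)/\lambda}-1)\big).$$
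The sum acts as an effective number of groups and never exceeds $\lambda(e^{1/\lambda}-1)$. We attain this rate with *bundled replay*, which may forget whole groups, whereas group-balanced replay can have constant excess risk when $K\approx M$. For fixed $K$ and $\lambda$, a uniform prior and large tasks, we prove that group-balanced replay is asymptotically optimal in high probability, including the leading constant.

## 1 INTRODUCTION

A continual learner deployed over a long horizon meets more and more groups of users and tasks, while its memory stays fixed. Anonymous (2027) formulates GRCL to keep all of these groups well served. That work replaces the average risk by a KL-regularized worst-group risk and minimizes its empirical version on a replay buffer. With $d$ parameters and $M$ stored examples divided evenly among $K$ groups, the resulting excess risk is $\widetilde O(\sqrt{dK/M})$. The same objective has been used for memory-limited training of CLIP models (King et al., 2026).

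However, this guarantee becomes vacuous as groups accumulate, and it does not improve with the regularization strength. Its accompanying lower bound applies only to classical rehearsal. It therefore leaves open whether adaptive allocation, selected or synthetic examples, or a learned summary could do much better.

One line of related work bounds the memory of continual learners. Chen et al. (2022) prove that $\Omega(kdb/\epsilon)$ bits can be necessary for $k$ realizable tasks with VC dimension $d$ and $b$-bit examples, even for improper learners. Xu (2027) separates individual from average protection of old regression tasks. Outside continual learning, Liberty et al. (2016) show that uniform sampling is an optimal itemset-frequency sketch up to constant or iterated-logarithmic factors. These results do not address the regularized objective, which interpolates between the average and the worst group.

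A second line studies robust optimization when data can be revisited. There, the cost can be made independent of the dataset size (Levy et al., 2020). The bias of nested empirical averages is well understood (Hu et al., 2020), and exponentiated group losses can be estimated without bias (Carmon & Hausler, 2022). A continual learner faces a further difficulty: it must discard data before it knows which models and groups will matter. This leads to our question: **How much memory does each group cost in GRCL?**

Our contributions are as follows.

- In Section 2, we define the effective number of groups. Each group contributes essentially the value that the objective would take if that group alone failed. We also show that group-balanced replay can have excess risk $\Omega(K/M)$ even when all groups are identical.
- In Section 3, we prove a lower bound for every bounded-memory learner and every $\lambda\ge0$, under a mild size condition and for priors with no dominant group. For fixed $K$ and $\lambda$, a uniform prior and large tasks, we also find the exact asymptotic constant of the high-probability risk. Group-balanced replay attains it.
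- In Section 4, we design bundled replay, which matches the lower bound up to a universal constant. For fixed $\lambda>0$ its guarantee does not deteriorate with $K$. We then transfer the result to Lipschitz losses, where the bounds match up to a logarithmic factor.

## 2 SYSTEM MODEL AND PROBLEM FORMULATION

In this section, we specify the learners under comparison and the quantity that governs their risk.

### 2.1 GRCL with Bounded Memory

At time $t$, the learner receives a group identity $I_t$ and a dataset $D_t$ of $n_t\ge M$ fresh i.i.d. examples from $\mathcal D_{I_t}$. The distributions and the arrival order are arbitrary but fixed in advance. Examples lie in $\mathcal Z=\{0,1\}^b$. The model class $\mathcal W$ is finite, with $h=\ln|\mathcal W|$. The loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$ is known, and $L_k(w)=\mathbb E_{z\sim\mathcal D_k}\ell(w,z)$.

Group $k$ carries a prior weight $\alpha_k>0$, revealed on arrival. Let $S_t$ be the total weight of the observed groups, and let $u_t^k=\alpha_k/S_t$. The GRCL objective is
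$$\phi_t(w)=\max_q\Big\{\sum_kq^kL_k(w)-\lambda\,\mathrm{KL}(q\|u_t)\Big\}=\lambda\ln\sum_ku_t^ke^{L_k(w)/\lambda}.\tag{1}$$
At $\lambda=0$ it equals $\max_kL_k(w)$. For $\lambda>0$ we write $\beta=1/\lambda$.

A *learner* outputs $w_t\in\mathcal W$ and carries an arbitrary string of $Mb$ bits from one task to the next. It has unlimited computation. It also has free access to its previous model, a random seed, and the record of identities and weights. Thus it may store raw examples or any other summary of the same size.

For a positive probability vector $u=(u_1,\dots,u_K)$, the minimax excess risk is
$$\mathcal R=\sup_\ell\ \inf_{\text{learner}}\ \sup_{\text{stream}}\ \mathbb E\Big[\phi_t(w_t)-\min_w\phi_t(w)\Big].$$
The inner supremum is over streams ending at a time $t$ at which $u_t$ is a permutation of $u$. Our lower bounds use the following condition, where $C_0$ is a sufficiently large universal constant.

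**Assumption 1** (Rich models and examples). $|\mathcal W|\ge3$ and $\min\{b,h\}\ge C_0\ln(2Mbh)$.

Some condition of this kind is needed. With very few models a table of risks is cheaper than a buffer, and with very few possible examples a histogram is cheaper.

### 2.2 Effective Number of Groups and a Limitation of Balanced Replay

Suppose that groups of total weight $U$ have risk $x$ and all others have risk zero. Then (1) equals
$$G_U(x)=\lambda\ln\big(1+U(e^{x/\lambda}-1)\big),$$
with $G_U(x)=x$ when $\lambda=0<U$. We define the *effective number of groups* at accuracy $\epsilon$ by
$$\kappa_\epsilon(u)=\sum_kG_{u_k}(1-\epsilon).\tag{2}$$
The *critical accuracy* $\epsilon_*$ is the solution in $(0,1)$ of
$$M\epsilon_*^2=h\,\kappa_{\epsilon_*}(u).\tag{3}$$
It exists and is unique because $\kappa_\epsilon$ is continuous and decreases to $\kappa_1=0$.

The function $G_U(x)$ is increasing in both arguments, concave and subadditive in $U$, and convex in $x$. Moreover,
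$$x+\lambda\ln U\le G_U(x)\le x,\qquad 1-\epsilon\le\kappa_\epsilon\le\min\{K,\ \lambda(e^{1/\lambda}-1)\}.\tag{4}$$

We will show that $\mathcal R\asymp\epsilon_*$. For the uniform prior, (2)–(4) give the following regimes.

| Regime | Consequence |
|---|---|
| $K\le e^{1/(2\lambda)}$ | $\epsilon_*\asymp\min\{1,\sqrt{Kh/M}\}$ |
| $K\ge e^{1/\lambda}$ | $\kappa_\epsilon\asymp\lambda(e^{(1-\epsilon)/\lambda}-1)$, independently of $K$ |
| any $K$, with $\epsilon_*\le\min\{\lambda,1/2\}$ | $\epsilon_*\asymp\sqrt{\kappa_0h/M}$, where $\kappa_0=K\lambda\ln\big(1+\frac{e^{1/\lambda}-1}{K}\big)$ |

For example, at $\lambda=1/4$ the effective number of groups stays below $14$, however many groups arrive.

The method of Anonymous (2027) does not benefit from this saturation. By *group-balanced replay* we mean that method: divide the buffer evenly among past groups, and minimize (1) with each $L_k$ replaced by its empirical mean.

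**Lemma 1.** *Let $\lambda=1$, let the prior be uniform, and let $M=m(K-1)$ with $K\ge1400m$. There is an instance with two models and $K$ identical groups on which group-balanced replay has expected excess risk at least $(K-1)/(66M)$ when the $K$-th group first arrives.*

The proof is in Appendix A. The cause is bias: the exponential in (1) mistakes sampling noise for group difficulty. At $K=M+1$ the excess risk is constant. Section 4 achieves $O(\sqrt{\ln M/M})$ on the same instance.

## 3 MEMORY LOWER BOUNDS FOR GRCL

In this section, we first bound the risk of every learner and then sharpen the bound to an exact constant.

### 3.1 A Lower Bound for Every Prior and Regularization Strength

**Proposition 1.** *Suppose Assumption 1 holds and $\max_ku_k\le1/2$. Then $\mathcal R\ge\epsilon_*/960$ for every $\lambda\ge0$.*

The proof is in Appendix B. We divide the models into cells and hide one slightly better model in each cell. A group of weight $U$ can affect the objective while its risk is $1-G_U(1)/2$, where a binary loss has variance of order $G_U(1)$. A distribution on $b$-bit examples can then lower the risks of about $bG_U(1)/\epsilon^2$ chosen models by $\epsilon$ simultaneously. Later groups select one cell, so the learner must have remembered about $h$ nats for each cell. Adding these costs over groups gives (3).

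The bound holds for all task sizes. It also applies when identities are hidden, since revealing them only helps the learner. In particular, difficulty-adaptive allocation cannot improve the worst-case order $\epsilon_*$, although it may help on particular instances.

### 3.2 The Exact Constant for a Fixed Number of Groups

Fix $K\ge2$, $\lambda\ge0$ and the uniform prior. Let $q(x)$ be the maximizing weights in (1) when the group risks are $x\in[0,1]^K$. Define
$$V=(K-1)\max_{x\in[0,1]^K}\sum_{k<K}q^k(x)^2x_k(1-x_k),\qquad\epsilon_0=\sqrt{2Vh/M}.$$
At $\lambda=0$ we take $q(x)$ to be a point mass, so $V=(K-1)/4$.

**Proposition 2.** *Fix $\eta\in(0,1)$, and consider the time $t$ at which the $K$-th group first arrives. Let the parameters grow so that $M/h\to\infty$, $n_t/M\to\infty$ and $\ln(2Mbh)=o(\min\{b,h\})$.*

*(a) Group-balanced replay has excess risk at most $(1+\eta)\epsilon_0$ with probability tending to one, uniformly over losses and streams.*

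*(b) For all sufficiently large parameters there is a loss for which every learner, on some stream, has excess risk at least $(1-\eta)\epsilon_0$ with probability at least $\eta/3$.*

The proof is in Appendix B. In this regime, no compression scheme improves the high-probability guarantee of raw, balanced, random examples by any constant factor. At $\lambda=0$ the optimal guarantee is $(1+o(1))\sqrt{(K-1)h/(2M)}$. We do not claim that this constant is also optimal in expectation.

## 4 REPLAY ALGORITHM DESIGN WITH A MATCHING GUARANTEE

In this section, we redesign the buffer allocation and the model update to match Proposition 1 for every $K$. The design uses three standard tools: the Poisson estimator of an exponential (Beskos et al., 2006), median amplification (Jerrum et al., 1986), and bottom-$k$ sampling (Cohen & Kaplan, 2007).

Fix $\lambda>0$, $M\ge2$, a target $\epsilon\in(0,1/6]$, and $H\ge\ln(M^2|\mathcal W|)$. Set
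$$\gamma=\beta(1-3\epsilon),\qquad r=\lceil8H\rceil,\qquad R=\frac{32(1-e^{-2\gamma})}{(\beta\epsilon)^2}.$$
For a group with current normalized weight $u_k$, define
$$c_k=1-\epsilon+\lambda\ln u_k,\qquad p_k=\min\{1,e^{\beta(c_k-\epsilon)}\},\qquad s_k=u_ke^\gamma.$$

### 4.1 Replay Buffer Allocation

The buffer has one *pilot compartment* of capacity $\lfloor M/2\rfloor$ and $r$ *bundle compartments* of capacity $\lfloor M/(2r)\rfloor$ each. Groups request slots in these compartments, and each slot holds one example.

- **Pilot slots.** Group $k$ is *heavy* if $c_k>\epsilon$. Its $i$-th pilot slot is *live* if the group is heavy and $i-1<Hc_k/\epsilon^2$.
- **Bundle slots.** Independently for each bundle compartment, group $k$ draws a unit-rate Poisson process of marks on $[0,\infty)$. Each mark indexes a *bundle* containing an independent $\mathrm{Poisson}(2\gamma)$ number of slots. The bundle and its slots are *live* if the mark is below $Rp_k$.

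As new groups arrive, $S_t$ increases and $u_k$ decreases. Each slot is therefore live exactly while $S_t$ is below a fixed number, which we call its *expiry*. The allocation never asks for more examples from an old group. A group of small weight typically has no live slots and is forgotten.

### 4.2 Model Update

For a heavy group, let $\hat y_k(w)$ be the mean of $1-\ell(w,z)$ over its live pilot slots. Let $\mathcal A(w)$ be the set of heavy groups with $\hat y_k(w)\le9c_k$. These groups may dominate the objective individually, so we estimate them directly. The remaining groups are estimated collectively.

For a bundle $F$, put $Y_F(w)=\prod_{z\in F}\frac{1+\ell(w,z)}2$. Let $\mathcal F_{jk}$ be the nonempty live bundles of group $k$ in compartment $j$. Define
$$\hat Z_j(w)=\sum_{k\in\mathcal A(w)}s_ke^{-\gamma\hat y_k(w)}+\sum_{k\notin\mathcal A(w)}s_k\Big(e^{-2\gamma}+\frac1{Rp_k}\sum_{F\in\mathcal F_{jk}}Y_F(w)\Big).\tag{5}$$

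**Algorithm 1** Bundled replay

1. **for** $t=1,2,\dots$ **do**
2. &emsp;If $I_t$ is new, update $S_t$ and create the slots of group $I_t$.
3. &emsp;In each compartment, keep the live slots of latest expiry, up to capacity.
4. &emsp;Fill the retained new slots with the first examples of $D_t$, one per slot.
5. &emsp;Output $w_t\in\arg\min_w\operatorname{median}_{j\le r}\hat Z_j(w)$. If a compartment lacks some live slot, its estimates may be set arbitrarily.
6. **end for**

The slot labels depend only on the seed and the arrival record, so the data-dependent state consists of at most $M$ raw examples. In an implementation, the labels are a constant number of scalars per stored example. Forgotten groups need no individual record, because the terms $s_ke^{-2\gamma}$ in (5) sum to $e^{-\gamma}(1-\sum_{k\in\mathcal A(w)}u_k)$.

### 4.3 Theoretical Guarantees

**Proposition 3.** *For any loss and stream, and at every time $t$ for which*
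$$M\ge2^{16}H\kappa_\epsilon(u_t)/\epsilon^2,\tag{6}$$
*Algorithm 1 has excess risk at most $19\epsilon$ with probability at least $1-3/M$. Its expected excess risk is at most $20\epsilon$.*

The proofs for this section are in Appendix C. They show that group $k$ requests $O(HG_{u_k}(1-\epsilon)/\epsilon^2)$ slots in expectation. The allocation thus depends on the prior and on $\lambda$, and needs no estimate of group difficulty. By (4), a buffer of size $O(H\lambda(e^{1/\lambda}-1)/\epsilon^2)$ satisfies (6) at every time on every stream.

**Corollary 1** (Minimax rate). *Suppose Assumption 1 holds and $\max_ku_k\le1/2$. Then, for all $\lambda\ge0$ and a universal constant $C$,*
$$\epsilon_*/960\le\mathcal R\le C\epsilon_*.$$

We finally return to the Lipschitz setting of Anonymous (2027). A loss bounded in absolute value by $B$ is mapped into $[0,1]$ by an affine change that divides $\lambda$ and the Lipschitz constant by $2B$. Write $\epsilon_*(h)$ for the solution of (3).

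**Corollary 2** (Lipschitz losses). *Let $\mathcal W$ be the ball of radius $W$ in $\mathbb R^d$, and let $\ell$ range over $[0,1]$-valued losses that are $L$-Lipschitz in $w$, where $LW\ge4$. Count any retained model weights toward the $Mb$ bits. Put*
$$\underline h=\ln\lceil(LW/2)^d\rceil,\qquad\overline h=d\ln(1+2LWM).$$
*If Assumption 1 holds for $\underline h$ and $\max_ku_k\le1/2$, then*
$$\epsilon_*(\underline h)/960\le\mathcal R\le C\epsilon_*(\overline h).$$
*The two sides differ by a factor $O\big(\sqrt{1+\ln M/\ln(LW)}\big)$.*

Under these conditions, the rate $\sqrt{dK/M}$ is therefore optimal up to logarithms for a uniform prior with $K\le e^{1/(2\lambda)}$. For $K\gg e^{1/\lambda}$, its factor $K$ can be replaced by $\lambda(e^{1/\lambda}-1)$, and at small target error this replacement is again optimal up to logarithms.

## 5 CONCLUSION

Under the stated conditions, the memory cost of GRCL is governed by the effective number of groups (2). Balanced replay is optimal for a fixed number of equally weighted groups, while bundled replay remains rate-optimal as groups accumulate. Our results are information-theoretic and assume exact minimization. The hard losses are nonconvex, so convexity or a fixed quadratic-growth constant may permit better rates. We have not evaluated Algorithm 1 experimentally.

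## A MISSING DETAILS IN SECTION 2

*Proof of Lemma 1.* Let every group draw $z$ uniformly from $\{0,1\}$. Set $\ell(w_1,z)=z$ and $\ell(w_2,z)=\frac12+\frac1{33m}$. Then $w_2$ has excess risk $1/(33m)$.

Let $\hat L_k$ be the empirical risk of $w_1$ on group $k$, and put $X_k=e^{\hat L_k-1/2}$. These variables are independent. Each past group has $m$ examples, so
$$\mathbb EX_k=\cosh\big(\tfrac1{2m}\big)^m\ge1+\tfrac1{8m}.$$
For the current group, $\mathbb EX_K\ge1$ by Jensen's inequality. Every group has at least $m$ examples, and $x\mapsto e^{x-1/2}$ is $\sqrt e$-Lipschitz on $[0,1]$. Hence $\operatorname{Var}X_k\le e/(4m)$.

The average $\bar X$ therefore has mean at least $1+1/(16m)$, and Chebyshev's inequality gives
$$\mathbb P\big(\bar X\le1+\tfrac1{32m}\big)\le256em/K\le1/2.$$
Outside this event, the empirical objective of $w_1$ is $\frac12+\ln\bar X>\frac12+\frac1{33m}$, so $w_2$ is chosen. The expected excess risk is at least $1/(66m)$. □

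## B MISSING DETAILS IN SECTION 3

Both lower bounds follow from one construction. As in the indexing argument of Chen et al. (2022), later tasks decide which part of the past is needed.

Write $\mathrm{kl}(y\|x)$ for the relative entropy between Bernoulli laws. We use three standard facts (Cover & Thomas, 2006). The first is $\mathrm{kl}(y\|x)\le(y-x)^2/(x(1-x))$. The second is
$$\mathbb P(\mathrm{Bin}(n,x)=i)\ge e^{-n\,\mathrm{kl}(i/n\,\|\,x)}/(n+1).\tag{7}$$
The third is Fano's inequality: a uniform element of $[N]$ can be guessed from an observation with probability at most $(I+\ln2)/\ln N$, where $I$ is their mutual information.

Fix disjoint nonempty sets of groups $A_1,\dots,A_J$, called *blocks*. The remaining groups, of which there is at least one, are called *probes*. Let $\rho(x;y)$ be the value of (1) when all groups in $A_j$ have risk $x_j$ and all probes have risk $y$. The objective is nondecreasing and $1$-Lipschitz in the supremum norm of the group risks.

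**Lemma 2.** *Let $h\ge1$ and $\zeta\in(0,1]$. For each $a\in[J]$, take vectors $\tilde x^a\le x^a$ in $[0,1]^J$ and an integer $Q_a\ge1/\zeta$. Put $Q=\sum_aQ_a$, $N=\lfloor|\mathcal W|/Q\rfloor$, and*
$$\Lambda=\max_j\sum_{a:\ \tilde x^a_j<x^a_j}\big[Q_a\,\mathrm{kl}(\tilde x^a_j\|x^a_j)+\ln(Q_a+1)\big].$$
*Suppose that $N\ge2$ and that*
$$\min\{\rho(x^a;0),\ \rho(\tilde x^{a'};1)\}\ge\rho(\tilde x^a;0)+\Delta\quad\text{for all }a,a',\tag{8}$$
$$2^b\ge42Q^2he^\Lambda/\zeta^2.\tag{9}$$
*Then there is a loss such that every learner, on some stream, has excess risk at least $\Delta-4\zeta$, except with probability at most*
$$\frac{(Mb\ln2+h)/Q+\ln2}{\ln N}.\tag{10}$$

*Proof.* **Loss.** Label $QN$ models by pairs $(i,v)\in[Q]\times[N]$, and call $i$ the *cell*. Give each cell a *type* $a(i)$, with $Q_a$ cells of type $a$. Any remaining models have loss $1$ everywhere.

Let $n=\lceil40Qhe^\Lambda/\zeta^2\rceil$. We use $Q$ probe symbols, and $n$ further symbols, called *columns*, for each block. By (9), these $Q+Jn$ symbols fit in $\mathcal Z$.

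On probe symbol $i$, the labeled models have loss $0$ in cell $i$ and loss $1$ in all other cells. On each column of block $j$, draw the loss of model $(i,v)$ from $\mathrm{Bernoulli}(x_j^{a(i)})$, independently over all models and columns.

**Planting.** We claim that some realization of this loss has the following property. For every $\theta\in[N]^Q$ and every block $j$, there is a distribution $\mathcal D_{\theta,j}$ under which

- each model $(i,\theta_i)$ has risk within $2\zeta$ of $\tilde x_j^{a(i)}$;
- each other model $(i,v)$ has risk within $2\zeta$ of $x_j^{a(i)}$.

Fix $\theta$ and $j$. Call type $a$ *constrained* if $x^a_j-\tilde x^a_j\ge1/Q_a$. A column of block $j$ *matches* if, for each constrained type $a$, exactly $\lceil Q_a\tilde x^a_j\rceil$ of the models $(i,\theta_i)$ of that type have loss $1$. The corresponding fraction lies between $\tilde x^a_j$ and $x^a_j$. By (7), a column therefore matches with probability $\nu\ge e^{-\Lambda}$. By the Chernoff bound, at least $n\nu/2$ columns match, except with probability $e^{-n\nu/8}$.

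Condition on the set of matching columns. These columns remain independent. Entries with $v\ne\theta_i$ keep their original means. Entries $(i,\theta_i)$ of a constrained type have mean $\lceil Q_a\tilde x^a_j\rceil/Q_a$, by symmetry. For both constrained and unconstrained types, the mean of entry $(i,\theta_i)$ is thus within $1/Q_a\le\zeta$ of $\tilde x_j^a$.

Let $\mathcal D_{\theta,j}$ be uniform on the matching columns. By Hoeffding's inequality, the property fails for this pair $(\theta,j)$ with probability at most
$$e^{-n\nu/8}+2|\mathcal W|e^{-n\nu\zeta^2}\le3e^{h-5Qh}.$$
There are $JN^Q\le e^{(Q+1)h}$ pairs. The total failure probability is at most $3e^{-2h}<1$, which proves the claim. Fix such a loss.

**Streams.** For $\theta\in[N]^Q$ and $i\in[Q]$, first present each group of each block $A_j$ once, with distribution $\mathcal D_{\theta,j}$. Then present each probe once, with the point mass on symbol $i$.

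Let $a=a(i)$. Model $(i,\theta_i)$ has objective at most $\rho(\tilde x^a;0)+2\zeta$. Other models in cell $i$ have objective at least $\rho(x^a;0)-2\zeta$. A model in another cell, of type $a'$, has objective at least $\rho(\tilde x^{a'};1)-2\zeta$. Unlabeled models have objective $1$. By (8), every output other than $(i,\theta_i)$ has excess risk at least $\Delta-4\zeta$.

**Information.** Draw $\theta$ uniformly. Let $\omega$ be the seed, and let $\Sigma$ be the memory and model just before the probes. Since the $\theta_i$ are independent of each other and of $\omega$,
$$\sum_iI(\theta_i;\Sigma\mid\omega)\le I(\theta;\Sigma\mid\omega)\le Mb\ln2+h.$$
The final output is a function of $(\Sigma,\omega,i)$. By Fano's inequality, the probability that it equals $(i,\theta_i)$, averaged over $\theta$ and $i$, is at most (10). Some fixed pair $(\theta,i)$ therefore satisfies this bound. □

*Proof of Proposition 1.* Replacing $\lambda$ by $0$ changes every excess risk by at most $\lambda\ln(1/\min_ku_k)$, and $\epsilon_*$ is continuous at $\lambda=0$. It therefore suffices to treat $\lambda>0$. Put $\tau=\epsilon_*/20$ and $\kappa_*=\kappa_{\epsilon_*}$, and abbreviate $f(U)=G_U(1-\tau)$.

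**Blocks.** Sort the weights so that $u_1\ge\dots\ge u_K$, and let $E$ be the set of even indices. The total weight of $E$ lies between $(1-u_1)/2\ge1/4$ and $1/2$. Subadditivity and $u_1\le1/2$ give $\sum_{k\ge2}f(u_k)\ge f(1-u_1)\ge f(u_1)$. Consequently,
$$\sum_{k\in E}f(u_k)\ge\tfrac12\sum_{k\ge2}f(u_k)\ge\kappa_\tau/4.$$

Let $U_0=e^{-\beta(1-\tau)}/4\le1/4$. Scan $E$ in order of decreasing weight, closing a block whenever its weight reaches $U_0$. This produces at least one block. Denote the block weights by $U_1,U_2,\dots$. Each block is a singleton or has weight below $2U_0$, and the remainder has weight below $U_0$.

For a set of weight $U<2U_0$, the number $\xi=U(e^{\beta(1-\tau)}-1)$ is at most $1/2$. The sum of $f(u_k)$ over that set is thus at most $\lambda\xi\le\frac32f(U)$. In particular, the remainder contributes at most $\frac32f(U_1)$. With $g_j=G_{U_j}(1)\in(0,1]$, we obtain
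$$\sum_jg_j\ge\sum_jf(U_j)\ge\kappa_\tau/12\ge\kappa_*/12.$$
Keep the shortest initial list of blocks whose $g_j$ sum to at least $\kappa_*/12$. Their sum is at most $\kappa_*/12+1$. Make all other groups probes. The probes have weight at least $1/2$, so Jensen's inequality gives $\rho(\cdot\,;1)\ge1/2$.

**Gap.** Set $x_j=1-g_j/2$ and $\tilde x_j=x_j-\tau/2>0$. Let $x^a$ and $\tilde x^a$ equal $x_a$ and $\tilde x_a$ in coordinate $a$, and zero elsewhere. By convexity,
$$\rho(x^j;0)=G_{U_j}(x_j)\le x_jg_j\le1/2.$$

Let $s=U_je^\beta$, so that $s\ge e^{\beta\tau}/4$. Then $e^{\beta g_j}\le1+s\le5s$, and
$$U_je^{\beta\tilde x_j}=s\,e^{-\beta g_j/2}e^{-\beta\tau/2}\ge\sqrt{se^{-\beta\tau}/5}\ge1/5.$$
For $x\ge\tilde x_j$ it follows that
$$G_{U_j}'(x)=\frac{U_je^{\beta x}}{1-U_j+U_je^{\beta x}}\ge\frac16.$$
Hence (8) holds with $\Delta=\tau/12$. The same derivative bound gives $g_j\ge\tau/12$.

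**Sizes.** Take $Q_j=\lfloor bg_j/(4\tau^2)\rfloor$ and $\zeta=\tau/96$. Assumption 1 makes $b$ large, so
$$Q_j\ge\frac{bg_j}{8\tau^2}\ge\frac b{96\tau}\ge\frac1\zeta.$$
Since $x_j(1-x_j)\ge g_j/4$, we have $\mathrm{kl}(\tilde x_j\|x_j)\le\tau^2/g_j$. Thus $\Lambda\le b/4+\ln(Q+1)$.

By (3) and (4), $\epsilon_*^{-2}\le\max\{4,2M/h\}$. Using (3) and the two bounds on $\sum_jg_j$, we get
$$4bM/h\le Q=O(bM),\qquad\zeta^{-2}=O(M).$$
For sufficiently large $C_0$, Assumption 1 now implies (9) and $\ln N\ge h/2$. The bound (10) is at most
$$\frac{\ln2}2+\frac2Q+\frac{2\ln2}h\le\frac12.$$
By Lemma 2, the excess risk is at least $\Delta-4\zeta=\tau/24$ with probability at least $1/2$. Therefore $\mathcal R\ge\tau/48=\epsilon_*/960$. □

*Proof of Proposition 2.* The hypotheses imply $h,b\to\infty$ and $\epsilon_0\to0$.

**(a)** Let $\hat\phi$ be the empirical objective. Each past group has at least $\lfloor M/(K-1)\rfloor$ stored examples. Fix $w$, and let $q$ be its population maximizer in (1). Using $q$ in the empirical objective gives
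$$\hat\phi(w)-\phi_t(w)\ge\sum_kq^k\big(\hat L_k(w)-L_k(w)\big).$$
The right side is a sum of independent centered variables, each bounded by $O(1/M)$. A $[0,1]$-valued variable with mean $x$ has variance at most $x(1-x)$. The total variance is therefore at most
$$\frac{V}{(K-1)\lfloor M/(K-1)\rfloor}+\frac1{4n_t}=(1+o(1))\frac VM.$$
Bernstein's inequality gives
$$\mathbb P\big(\hat\phi(w)<\phi_t(w)-(1+\eta/2)\epsilon_0\big)\le\exp\big(-(1-o(1))(1+\eta/2)^2h\big).$$
A union bound over the $e^h$ models shows that, with probability tending to one, none of these events occurs.

For a fixed minimizer $w^*$ of $\phi_t$, we also have
$$\mathbb E|\hat\phi(w^*)-\phi_t(w^*)|\le\sum_k\mathbb E|\hat L_k(w^*)-L_k(w^*)|=O(M^{-1/2})=o(\epsilon_0).$$
Markov's inequality and $\hat\phi(w_t)\le\hat\phi(w^*)$ complete the proof of (a).

**(b)** Use the $J=K-1$ singleton blocks $\{1\},\dots,\{K-1\}$, with group $K$ as the probe. Choose a maximizer $x$ in the definition of $V$ with $x_K=0$. This is possible because lowering $x_K$ increases every other weight. At $\lambda=0$, take $x=(1/2,0,\dots,0)$.

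Write $q=q(x)$, $v_k=x_k(1-x_k)$ and $\sigma^2=V/J=\sum_{k<K}(q^k)^2v_k$. Set
$$\delta=(1-\eta/2)\epsilon_0,\qquad\tilde x_k=x_k-\delta q^kv_k/\sigma^2\quad(k<K).$$
Only coordinates in $(0,1)$ move, so $\tilde x\in[0,1]^J$ eventually. Regarding $x$ as a vector in $[0,1]^J$, Taylor expansion gives
$$\rho(x;0)-\rho(\tilde x;0)=(1+o(1))\delta,\qquad\sum_{k<K}\mathrm{kl}(\tilde x_k\|x_k)=(1+o(1))\frac{\delta^2}{2\sigma^2}.$$

Let $(x^a,\tilde x^a)$ be the $J$ cyclic shifts of $(x,\tilde x)$. These shifts preserve $\rho$, and $\rho(\tilde x;1)-\rho(\tilde x;0)$ tends to a positive constant. Hence (8) holds with $\Delta=(1+o(1))\delta$.

Take $\zeta=\epsilon_0^2$ and
$$Q_a=\big\lfloor(1-\eta/2)\,2\sigma^2b\ln2/\delta^2\big\rfloor.$$
Then $Q_a\ge1/\zeta$ eventually, and
$$Q=(1+o(1))\frac{Mb\ln2}{(1-\eta/2)h}.$$
Across the $J$ types, each block sees each coordinate of $x$ exactly once. Thus $\Lambda=(1-\eta/2+o(1))b\ln2$. Since $\ln(2Mbh)=o(\min\{b,h\})$, condition (9) holds eventually and $\ln N=(1-o(1))h$.

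The bound (10) is now $1-\eta/2+o(1)$, while $\Delta-4\zeta\ge(1-\eta)\epsilon_0$ eventually. Lemma 2 proves (b). □

## C MISSING DETAILS IN SECTION 4

*Proof of Proposition 3.* Fix a time $t$ satisfying (6). All weights and live slots below refer to this time, and $\kappa=\kappa_\epsilon(u_t)$.

**Step 1: Live slots are retained.** If a slot is evicted while live, a full compartment of other slots has expiry at least as late. If the evicted slot is still live at time $t$, so are all of those slots. Hence a compartment holds all its live slots whenever their number does not exceed its capacity, even if it overflowed earlier.

Slot selection does not depend on the data. We may therefore attach an independent example from $\mathcal D_k$ to every slot of group $k$, and analyze (5) using all live slots. This agrees with the algorithm in every compartment that does not overflow at time $t$.

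**Step 2: Space.** By (4), $c_k\le G_{u_k}(1-\epsilon)$. A heavy group has $\lceil Hc_k/\epsilon^2\rceil\le2Hc_k/\epsilon^2$ live pilot slots. Their total is at most $2H\kappa/\epsilon^2\le M/2$. Thus the pilot compartment does not overflow, and there are at most $M$ heavy groups.

For the bundles, note that
$$u_k(e^{\beta(1-\epsilon)}-1)=e^{\beta c_k}(1-e^{-\beta(1-\epsilon)})\ge p_k(1-e^{-\gamma}).$$
Using $\ln(1+x)\ge x/2$ on $[0,1]$ and $1-e^{-2\gamma}\le2(1-e^{-\gamma})$, we obtain
$$G_{u_k}(1-\epsilon)\ge\lambda p_k(1-e^{-2\gamma})/4.$$
The expected number of live slots in one bundle compartment is therefore $2\gamma R\sum_kp_k\le256\kappa/\epsilon^2$. By Markov's inequality, (6) and $r\le9H$, each bundle compartment overflows with probability at most $1/8$.

**Step 3: Pilot estimates.** Put $y_k=1-L_k(w)$. For the mean of $m$ i.i.d. variables in $[0,1]$ with expectation $y$, each tail beyond a point $x$ has probability at most $e^{-m\,\mathrm{kl}(x\|y)}$ (Hoeffding, 1963, Theorem 1). Since $\mathrm{kl}(x\|y)\ge(\sqrt x-\sqrt y)^2$, every heavy group satisfies
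$$\mathbb P\big(|\sqrt{\hat y_k}-\sqrt{y_k}|>\epsilon/\sqrt{c_k}\big)\le2e^{-H}.$$
With probability at least $1-2/M$, this deviation occurs for no heavy group and no model. Condition on pilot examples with this property. The bundles are independent of them.

Recall that $\epsilon<c_k$ for a heavy group. If $k\in\mathcal A(w)$, then
$$|\hat y_k-y_k|\le\frac\epsilon{\sqrt{c_k}}\Big(6\sqrt{c_k}+\frac\epsilon{\sqrt{c_k}}\Big)\le7\epsilon.\tag{11}$$
If $k$ is heavy and $k\notin\mathcal A(w)$, then $\sqrt{y_k}\ge2\sqrt{c_k}$. Since $\gamma\ge\beta/2$, this gives $\gamma y_k/2\ge\beta c_k$. Consequently, every $k\notin\mathcal A(w)$, heavy or not, satisfies
$$\frac{s_k}{p_k}=e^{-\beta\epsilon}\max\{1,e^{\beta(c_k-\epsilon)}\}\le e^{-\beta\epsilon}e^{\gamma y_k/2}.\tag{12}$$

**Step 4: Bundle estimates.** Fix $w$ and define
$$Z=\sum_ku_ke^{\gamma L_k(w)}=\sum_ks_ke^{-\gamma y_k}\ge1.$$
Since $\gamma=\beta(1-3\epsilon)$ and the risks lie in $[0,1]$,
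$$\phi_t(w)-3\epsilon\le\lambda\ln Z\le\phi_t(w).\tag{13}$$

Consider a bundle $F$ of group $k$, and put $\xi=1-\ell(w,z)\in[0,1]$. The Poisson generating function gives
$$\mathbb EY_F=e^{-\gamma y_k},\qquad\mathbb EY_F^2=\exp\big(-2\gamma y_k+\tfrac\gamma2\mathbb E\xi^2\big)\le e^{-3\gamma y_k/2}.$$
The bundle is empty with probability $e^{-2\gamma}$, in which case $Y_F=1$. Therefore
$$\mathbb E[Y_F;F\ne\emptyset]=e^{-\gamma y_k}-e^{-2\gamma},\qquad\mathbb E[Y_F^2;F\ne\emptyset]\le(1-e^{-2\gamma})e^{-3\gamma y_k/2}.$$

Let $Z_j'$ be (5) with $\hat y_k$ replaced by $y_k$ in the first sum. Group $k$ has a $\mathrm{Poisson}(Rp_k)$ number of live bundles, so $\mathbb EZ_j'=Z$. The compound Poisson variance formula and (12) give
$$\operatorname{Var}Z_j'\le\frac{1-e^{-2\gamma}}R\sum_{k\notin\mathcal A(w)}\frac{s_k^2}{p_k}e^{-3\gamma y_k/2}\le\frac{(\beta\epsilon)^2e^{-\beta\epsilon}}{32}Z\le\frac{\min\{1,\beta\epsilon\}^2}{32}Z^2.$$
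By Chebyshev's inequality, $|Z_j'/Z-1|\le\frac12\min\{1,\beta\epsilon\}$ with probability at least $7/8$. On this event, $|\ln(Z_j'/Z)|\le\beta\epsilon$. By (11), we also have $|\ln(\hat Z_j/Z_j')|\le7\beta\epsilon$. Together with (13), these bounds yield
$$\phi_t(w)-11\epsilon\le\lambda\ln\hat Z_j(w)\le\phi_t(w)+8\epsilon.\tag{14}$$

**Step 5: Median.** For fixed $w$, each compartment overflows or violates (14) with probability at most $1/4$. These events are independent given the pilot examples. By Hoeffding's inequality, at least half of the compartments fail with probability at most $e^{-r/8}\le e^{-H}$.

A union bound over $\mathcal W$, combined with Step 3, shows that the median satisfies (14) for all models with probability at least $1-3/M$. Its minimizer then has excess risk at most $19\epsilon$. Finally, (4) and (6) imply $3/M\le\epsilon$, so the expected excess risk is at most $20\epsilon$. □

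*Proof of Corollary 1.* The lower bound is Proposition 1. For the upper bound with $\lambda>0$, Assumption 1 gives $M\le|\mathcal W|$, so we may take $H=3h$. Put $\epsilon=2^9\epsilon_*$.

If $\epsilon>1/6$, the bound is trivial. Otherwise, $\kappa_\epsilon\le\kappa_{\epsilon_*}$ and (3) imply (6), so Proposition 3 gives $\mathcal R\le20\epsilon$. The case $\lambda=0$ follows by the continuity argument in the proof of Proposition 1. □

*Proof of Corollary 2.* For the upper bound, take a $1/(LM)$-net of the ball with at most $e^{\overline h}$ points. Run the learner of Corollary 1 on this net, with $\overline h$ in place of $h$. Since $\phi_t$ is $L$-Lipschitz, restricting to the net costs at most $1/M=O(\epsilon_*(\overline h))$.

For the lower bound, a volume argument provides $e^{\underline h}$ points $w^i$ in the ball with pairwise distances at least $2/L$. Place the loss of Proposition 1 on these points, and extend it by
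$$\ell(w,z)=\min\Big\{1,\ \min_i\big[\ell(w^i,z)+L\|w-w^i\|\big]\Big\}.$$
This extension is $L$-Lipschitz and takes values in $[0,1]$. If $w^i$ is nearest to $w$, every other point is at distance at least $1/L$ from $w$. Hence $\ell(w,z)\ge\ell(w^i,z)$ for all $z$, with equality at $w=w^i$. Rounding an output to its nearest point therefore never increases the objective, and Proposition 1 applies.

Finally, monotonicity of $\kappa_\epsilon$ in (3) gives $\epsilon_*(\overline h)\le\sqrt{\overline h/\underline h}\;\epsilon_*(\underline h)$. For $LW\ge4$ we have $\overline h/\underline h=O(1+\ln M/\ln(LW))$, which gives the stated ratio. □
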